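# How Much Test Independence Do Conservative Bayesian Reliability Assessments Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salako and Zhao showed, within a Markov model of testing, that failure-free tests drive conservative confidence in a bound on the probability of failure on demand (*pfd*) to 1 exactly when the assessor rules out positive correlation. We determine how far this guarantee extends beyond the Markov model. Suppose the outcomes are known to be stationary, with every $k\ge2$ of them independent, but full independence is in some doubt. For a Beta$(\alpha,\beta)$ prior and a *pfd* bound below $1/4$, the worst posterior odds against the bound after $n$ failure-free tests have order $n^{\alpha-\lfloor k/2\rfloor}$. So confidence tends to 1 if and only if $k\ge2\lfloor\alpha\rfloor+2$, and it can tend to 0 with no correlation at any lag. One prior on mixing processes attains this order for all large $n$. We also give a criterion for more general continuous priors, and the exact order of the worst-case risk on future demands. These results rest on a realisation theorem. For *pfd* $x\le1/4$, every nonnegative convex sequence below $\varepsilon_k(nx)^{-\lfloor k/2\rfloor}$ is, up to a shift of $O_k(1/x)$ demands, the failure-free likelihood of a stationary, ergodic, $k$-wise independent process.

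## 1 Introduction

An assessor watches an on-demand system pass a long series of operational tests, and wants to claim that its *pfd* is at most $b$. They have a prior distribution for the *pfd*, but are not certain that the test outcomes are independent and identically distributed (i.i.d.).

Salako and Zhao [1] treat this problem by *conservative Bayesian inference* (CBI), with Klotz's two-state Markov chain [2] as the alternative to independence. They find two limiting behaviours. If positive correlation has positive prior probability, conservative confidence tends to 0. Otherwise it tends to 1. They recommend checking such conclusions in more general models, and ask whether other dependability measures are more robust.

In the Klotz model, uncorrelated neighbouring tests are automatically mutually independent. So the model cannot tell us how much independence the favourable conclusion needs. Suppose our assessor could establish that every pair of tests is independent, or every five tests. Would enough failure-free testing then justify the claim?

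The answer depends on the prior near zero *pfd*. For stationary outcomes of which every $k$ are independent, we contribute:

1. a characterisation, up to a constant factor and a time shift, of the possible failure-free likelihoods when the *pfd* is at most $1/4$ (Theorem 1);
2. necessary and sufficient conditions for conservative confidence to tend to 1, and to 0, for continuous priors that give weight to arbitrarily small *pfd*s and to $(b,1/4]$ (Theorem 2);
3. the exact order of the conservative probability of a future failure, for Beta priors and others with power-law behaviour at zero (Theorem 3).

For confidence to tend to 1, the three example priors of [1] need exactly 2-wise, 4-wise and 6-wise independence.

Section 2 covers earlier work and Section 3 recalls the results of [1]. Sections 4 and 5 state our theorems, which are illustrated in Section 6 and discussed in Sections 7 and 8. Proofs are in the appendices.

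## 2 Related Work

### 2.1 Dependent Tests in Reliability Assessments

CBI is due to Bishop *et al.* [3]. Salako and Zhao [4] extend their Klotz analysis to weaker prior knowledge and to observed failures. Later work considers continually learning software [5] and hidden Markov dependence [6]. We know of no assessment result that identifies the order of independence required.

### 2.2 Finitely Many $k$-wise Independent Trials

Benjamini, Gurel-Gurevich and Peled [7] bound the probability that $n$ such trials all succeed. We use their bound in Proposition 1. They also give examples in which this probability is zero. Peled, Yadin and Yehudayoff [8] prove that its maximum has order $n^{-\lfloor k/2\rfloor}$ for fixed $k$ and marginals, and Berend *et al.* [9] obtain exact expressions in various cases.

These extremal distributions are chosen separately for each $n$. They would suffice to derive the exponent in Corollary 2 using priors that change with $n$. Theorem 1 gives more. A single ergodic process attains the extremal order at all large $n$, and its likelihood can instead be prescribed, from above and below, along any smaller convex curve.

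### 2.3 Multiscale Constructions

Pătraşcu and Thorup [10] build 3- and 4-independent hash functions on finite tables by splitting counts down a tree, occasionally giving everything to one child. We borrow this idea, and make it work for every $k$, on all of $\mathbb Z$, with prescribed frequencies for gaps of every large length.

Bradley and Pruss [11] use randomly shifted nested blocks and a weak limit to obtain stationary $k$-wise independent counterexamples to the central limit theorem. Weakley [12] makes these mixing by inserting zeros at random. We use both devices. Kupsa and Lacroix [13] characterise limiting hitting-time laws in ergodic systems. Convex survival functions appear there too, but without independence constraints.

## 3 Review: Conservative Confidence in the Klotz Model

Let $T_i=1$ if the system fails on demand $i$, and $T_i=0$ otherwise. A stationary law for $(T_i)_{i\in\mathbb Z}$ has *pfd* $x=P(T_i=1)$ and failure-free likelihood
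$$L_n=P(T_1=\dots=T_n=0).$$
A prior is a probability distribution over such laws. It makes the *pfd* a random variable $X$. For a set $\mathcal D$ of priors, conservative confidence after $n$ successes is
$$c_n=\inf_{\mathcal D}P(X\le b\mid n\text{ successes})=\frac1{1+Q_n},\qquad Q_n=\sup_{\mathcal D}\frac{\mathbb E[L_n\mathbf 1_{X>b}]}{\mathbb E[L_n\mathbf 1_{X\le b}]}.\tag{1}$$

In [1] the laws are Markov chains, indexed by $x$ and $\lambda=P(T_2=1\mid T_1=1)$. The assessor fixes the distribution of $X$, and the probabilities $\phi_1$ of $\lambda<x$ and $\phi_2$ of $\lambda>x$. Under that paper's constraints, $c_n\to1$ if $\phi_2=0$ and $c_n\to0$ if $\phi_2>0$. The second limit comes from chains with $\lambda=1$, which repeat their first outcome forever.

## 4 A Model of $k$-wise Independent Testing Outcomes

Fix $k\ge2$ and put $m=\lfloor k/2\rfloor$. Let $\mathcal S_k(x)$ be the set of stationary laws with *pfd* $x$ under which every $k$ outcomes are independent. With $T_A=\prod_{i\in A}T_i$, the condition is
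$$\mathbb E\,T_A=x^{|A|}\quad\text{whenever }|A|\le k.$$
All these laws have $\lambda=x$. In the terms of [1], we are therefore always in the case $\phi_1=\phi_2=0$.

We begin with the known restrictions on the likelihood. Put
$$G_n(x)=\sum_{j=0}^m\binom nj\Big(\frac x{1-x}\Big)^j .$$

**Proposition 1.** *For $0<x<1$ and any law in $\mathcal S_k(x)$, the sequence $L_n$ is nonincreasing and convex, and*
$$(1-nx)_+\le L_n\le\frac1{G_n(x)}\le\Big(\frac{m+1}{1+nx}\Big)^m.$$

The bound $1/G_n(x)$ is Theorem 23 of [7]. Appendix A has a short proof of the proposition. Our main construction shows that, for long runs, there are essentially no further restrictions (Appendix B).

**Theorem 1 (realisation).** *There are constants $\varepsilon>0$ and $\kappa\ge1$, depending only on $k$, with the following property. Let $0<x\le1/4$ and $D=\lceil\kappa/x\rceil$. Let $(q_n)_{n\ge1}$ be any convex sequence with $0\le q_n\le\varepsilon(nx)^{-m}$. Then some ergodic law in $\mathcal S_k(x)$ satisfies*
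$$q_n\le L_n\le q_{n-D}\qquad\text{for all }n>D.$$

Conversely, by Proposition 1, every possible likelihood becomes an admissible $q$ after multiplication by $\varepsilon(m+1)^{-m}$. The shift $D$ is a fixed multiple of the mean time between failures.

At one extreme, $q=0$ gives a process that never has more than $D$ consecutive successes. At the other, the process can be made mixing in the ergodic-theoretic sense, so that distant windows of any fixed length are asymptotically independent.

**Corollary 1.** *There is $\varepsilon'>0$, depending only on $k$, such that for every $0<x<1/4$ some mixing law in $\mathcal S_k(x)$ has $L_n\ge\varepsilon'(1+nx)^{-m}$ for all $n$.*

For $k\le3$ this process has infinite mean time to first failure, although its long-run failure frequency is $x$ almost surely.

## 5 Conservative Bounds

Fix $0<b<1/4$. From now on, $\mathcal D$ consists of the priors that satisfy three items of prior knowledge (PK).

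**Prior Knowledge 1 (distribution of the *pfd*).** $X$ has a given continuous distribution function $F$, with $F(0)=0$, $F(t)>0$ for $t>0$, and $F(b)<F(1/4)$.

**Prior Knowledge 2 (doubt about independence).** The law of the outcomes is i.i.d. with probability at least $1-\phi$, where $0<\phi\le1$.

**Prior Knowledge 3 (certainty of $k$-wise independence).** The law belongs to $\mathcal S_k(X)$ with probability 1.

### 5.1 Confidence in a *pfd* Bound

**Theorem 2.** *Assume PK1–3.*

*(i) For every $n\ge1$,*
$$Q_n\le\frac{\int_b^1(1-x)^n\,dF(x)+\phi/G_n(b)}{\int_0^b(1-nx)_+\,dF(x)}.\tag{2}$$

*(ii) There are constants $a\in(0,b]$ and $c>0$, and one prior in $\mathcal D$ concentrated on ergodic laws, whose posterior odds against the bound are, for all large $n$, at least*
$$\frac{c\,n^{-m}}{F(2\kappa/n)+(1-a)^n}.\tag{3}$$

*(iii) Consequently,*
$$c_n\to1\iff\lim_{t\downarrow0}\frac{F(t)}{t^m}=\infty,\qquad\quad c_n\to0\iff\lim_{t\downarrow0}\frac{F(t)}{t^m}=0.$$

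Write $f\asymp g$ when $f/g$ is eventually bounded above and below by positive constants, which may depend on $k,F,b,\phi$. A Beta$(\alpha,\beta)$ prior satisfies PK1 and has $F(t)\asymp t^\alpha$ as $t\downarrow0$.

**Corollary 2.** *Assume PK1–3 and $F(t)\asymp t^\alpha$ as $t\downarrow0$, with $\alpha>0$. Then*
$$Q_n\asymp n^{\alpha-m},$$
*and this order is attained by one prior concentrated on mixing laws. Thus $c_n\to1$ if and only if $k\ge2\lfloor\alpha\rfloor+2$. If $\alpha=m$, then $c_n$ stays away from 0 and 1. If $\alpha>m$, then $c_n\to0$.*

### 5.2 Risk on Future Demands

Let $R_{n,r}$ be the supremum over $\mathcal D$ of the posterior probability of at least one failure in the next $r$ demands, given $n$ successes.

**Theorem 3.** *Under the assumptions of Corollary 2, as $n\to\infty$ and uniformly in $1\le r\le n$,*
$$R_{n,r}\asymp\min\Big\{1,\frac rn\,h(n)\Big\},\qquad h(n)=\begin{cases}1,&\alpha<m,\\ \log n,&\alpha=m,\\ n^{\alpha-m},&\alpha>m.\end{cases}$$
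*In particular, among $k\ge2$, the next-demand risk $R_{n,1}$ tends to 0 if and only if $k\ge2\lfloor\alpha\rfloor$.*

The results of this section are proved in Appendix C.

## 6 Results: The Example Priors Revisited

### 6.1 Three Assessors

The nuclear protection example in [1] uses $b=10^{-4}$ and three Beta priors, each with mean about $10^{-4}$. Corollary 2 gives the following orders for the odds $Q_n$ against the bound, for any $\phi>0$.

| Prior | $k=2,3$ | $k=4,5$ | $k=6,7$ | Least $k\ge2$ with $c_n\to1$ |
|---|---|---|---|---|
| Beta(0.1, 1000) | $n^{-0.9}$ | $n^{-1.9}$ | $n^{-2.9}$ | 2 |
| Beta(1, 10000) | $1$ | $n^{-1}$ | $n^{-2}$ | 4 |
| Beta(2, 20000) | $n$ | $1$ | $n^{-1}$ | 6 |

The Klotz analysis with $\phi_1=\phi_2=0$ gives exponentially small odds in all nine cases. Yet the third assessor's conservative confidence tends to 0 even when every three tests are known to be independent.

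### 6.2 A 99% Target

Take the Beta(1, 10000) prior, $b=10^{-4}$ and $\phi=0.1$, which is the total doubt in the baseline example of [1]. Appendix D verifies the following.

- With i.i.d. tests, 99% confidence takes about $3.6\times10^4$ successes.
- With $k=4$, conservative confidence exceeds 99% for every $n\ge5\times10^5$.
- With $k=2$, conservative confidence is below 98.3% for **every** $n$.

## 7 Discussion

### 7.1 What Ruling Out Correlation Achieves

The loss of confidence in [1] comes from non-ergodic chains that, after one success, never fail. An assessor might dismiss these as artefacts. Our examples cannot be dismissed on that ground: they almost surely fail with long-run frequency greater than $b$.

They also need no memory in the software. Given $(T_i)$, draw each demand independently from the operational profile, conditioned to lie inside the failure region if $T_i=1$ and outside it otherwise. Every $k$ of these demands are independent and have the correct profile. The dependence then lies entirely in the test generator.

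Theorem 3 answers, for this model, the question in [1] about other measures. For $\alpha\ge1$, vanishing next-demand risk needs exactly two fewer orders of independence than confidence tending to 1. Risk of the i.i.d. order $r/n$ needs the same threshold as confidence.

### 7.2 Limitations and Future Work

We treat failure-free testing and exact $k$-wise independence. Theorem 1 is restricted to $x\le1/4$, and we have not optimised its constants, so the general lower bounds give orders of growth only. The bound (2) and the figures in Section 6.2 are explicit. We have not determined the best constant $\varepsilon$, even for $k=2$. Finally, our processes are worst cases, and we do not claim that they are common in practice.

## 8 Conclusions

Ruling out correlation makes conservative confidence converge to 1 in the Klotz model, but need not do so outside it. For stationary tests, a Beta$(\alpha,\beta)$ prior and a bound below $1/4$, the required order of independence is exactly $2\lfloor\alpha\rfloor+2$, however small the assessor's nonzero doubt. In particular, no finite order serves for all priors.

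## Appendix A: Proof of Proposition 1

By stationarity, $L_n-L_{n+1}=P(T_0=1,\ T_1=\dots=T_n=0)$. This is nonnegative and nonincreasing in $n$. The lower bound on $L_n$ is the union bound.

For the upper bound, let
$$H=\sum_{A\subseteq\{1,\dots,n\},\ |A|\le m}\ \prod_{i\in A}\frac{x-T_i}{1-x}.$$
By $2m$-wise independence the summands are orthogonal and $\mathbb EH^2=G_n(x)$. If there are no failures then $H=G_n(x)$. Hence $L_nG_n(x)^2\le G_n(x)$.

Finally, $G_n(x)\ge\max\{1,nx/m\}^m$, using $\binom nm\ge(n/m)^m$ for $n\ge m$. Since $1+nx\le(m+1)\max\{1,nx/m\}$, the last inequality follows. ∎

## Appendix B: Proof of Theorem 1 and Corollary 1

We write $q$ as a mixture of success runs and plant runs of each length at the required rate. Failures are allocated by recursively splitting counts. A lemma lets us occasionally empty one side of a split, while preserving $k$ moments and keeping all other outcomes near the mean.

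### B.1 A Splitting Lemma

**Lemma.** *There are $B,\sigma_0\ge1$ and $0<\gamma\le1/2$, depending only on $k$, with the following property. Let $H$ be binomial or hypergeometric, with mean $\mu$ and standard deviation $\sigma\ge\sigma_0$. Let $0\le w\le\gamma(\sigma/\mu)^{2m}$. Then there is a law $\nu$, on the possible values of $H$ within $B\sigma$ of $\mu$, such that*
$$(1-w)\nu+\tfrac w2(\delta_0+\delta_{2\mu})$$
*has the same first $k$ moments as $H$.*

*Proof.* In both cases $H$ is distributed as a sum of independent Bernoulli variables (see [14] for the hypergeometric case). So $\sigma^2\le\mu$, and the cumulant of order $j\ge2$ is $O_j(\sigma^2)$. Hence $Z=(H-\mu)/\sigma$ converges to a standard normal, in law and in every moment, along any sequence with $\sigma\to\infty$.

The matrix $\Gamma=(\mathbb E[Z^{i+j};|Z|\le1])_{0\le i,j\le k}$ therefore converges to a positive definite matrix. So there is $\eta\in(0,1]$ such that, for all large $\sigma$, $\|v\|_\infty\le\eta$ implies $\|\Gamma^{-1}v\|_1\le1$. Choose $B$, and then $\sigma_0$, so that for $\sigma\ge\sigma_0$ this holds and $\mathbb E[|Z|^i;|Z|>B]\le\eta/2$ for $0\le i\le k$. Put $\gamma=\eta/2$ and
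$$v_i=\mathbb E[Z^i;|Z|>B]-w(\mu/\sigma)^i\mathbf 1_{i\text{ even}},\qquad0\le i\le k.$$
Since $\mu/\sigma\ge1$ and every even $i\le k$ is at most $2m$, we have $\|v\|_\infty\le\eta$.

The polynomial $g$ with coefficient vector $\Gamma^{-1}v$ thus has $|g|\le1$ on $[-1,1]$. Consequently the weights
$$P(Z=z)\big(\mathbf 1_{|z|\le B}+g(z)\mathbf 1_{|z|\le1}\big)$$
are nonnegative. Their $i$th moment is $\mathbb EZ^i-w(\mu/\sigma)^i\mathbf 1_{i\text{ even}}$, and in particular their total is $1-w$. Adding mass $w/2$ at each of $\pm\mu/\sigma$ restores all moments up to order $k$. ∎

### B.2 Choosing Where the Runs Go

Set
$$K=\max\{16\sigma_0^2,(280B)^2\},\quad\kappa=4K,\quad\varepsilon=\gamma\,2^{-m}16^{-m-2},\quad d=\lceil K/x\rceil,\quad N_j=2^jd.$$
Then $3d\le D$. The sequence $q$ is convex and tends to 0, so it is nonincreasing and
$$q_n=\sum_{\ell\ge1}\theta_\ell(\ell-n+1)_+,\qquad\theta_\ell=q_\ell-2q_{\ell+1}+q_{\ell+2}\ge0.\tag{4}$$
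For $j\ge4$, let $W_j=N_j\sum_{N_j/8<\ell\le N_j/4}\theta_\ell$. These ranges partition the lengths $\ell>2d$. Put $W_j=0$ for $j<4$. Taking $n=N_j/16$ in (4) gives $W_j\le16q_{N_j/16}$ for $j\ge4$. Hence
$$16W_j\le\gamma(2xN_j)^{-m},\qquad\sum_j16W_j\le\tfrac14.\tag{5}$$

Partition $\mathbb Z$ into intervals of length $d$, with a uniformly random offset. These are the *cells*, or *nodes of level 0*. Form the nodes of level $j+1$ by pairing adjacent nodes of level $j$, choosing between the two possible pairings with an independent fair coin. An *ancestor* of a node is a node that strictly contains it.

Independently, give each node $u$ of level $j$:

- a variable $U_u$, uniform on $[0,1]$, and a fair coin;
- if $W_j>0$, a *label* $\ell\in(N_j/8,N_j/4]$ with probability $N_j\theta_\ell/(8W_j)$, and no label with the remaining probability $7/8$.

Call all these data the *environment*. It is stationary. It is also ergodic: shift averages of bounded local functions of the first $j$ levels converge to their means, by the law of large numbers over level-$j$ nodes, and such functions are dense in $L^2$.

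The *core* of a node with label $\ell$ consists of its $2\lceil\ell/d\rceil$ central cells. It lies within the middle half of the node. We say that a level-$j$ node $u$ is

- *intact* if it is contained in, or disjoint from, the core of each labelled ancestor;
- *reserved* if $U_u<16W_j$;
- *eligible* if it is intact and has no reserved ancestor.

Cells are always intact. A core partly covers at most two of the $2^i$ nodes lying $i$ levels below its own node. So the level-$j$ node containing 0 is intact with probability at least $1-\frac18\sum_{i\ge1}2\cdot2^{-i}=\frac34$. By (5), it is eligible with some probability $\pi_j\ge\frac12$.

It also follows that infinitely many intact nodes contain 0 with probability at least $3/4$. Any two sites almost surely share all their sufficiently high nodes, so this event is shift invariant. By ergodicity,
$$\text{almost surely, every finite set lies in arbitrarily large intact nodes.}\tag{6}$$

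An eligible labelled node *fires* if $U_u<w_j:=8W_j/\pi_j$. Its coin then selects one half of its core, called a *hole*. A node that fires is reserved, so fired nodes are disjoint.

The level-$j$ node containing 0 fires with label $\ell$ with probability $\pi_j\cdot\frac{N_j\theta_\ell}{8W_j}\cdot w_j=N_j\theta_\ell$. By stationarity, for each $\ell>2d$,
$$P(\text{a hole with label }\ell\text{ starts at a given site})=\theta_\ell.\tag{7}$$

### B.3 A Binary Tree of Sets

Call the intact nodes, and the cores and half-cores of intact labelled nodes, *principal sets*. An intact node strictly inside a labelled node $u$ lies in one half of $u$. It is therefore inside one half of the core of $u$, or disjoint from that core. It follows that any two principal sets are nested or disjoint.

Each principal set other than a cell is the disjoint union of its maximal proper principal subsets, which we call its *pieces*. The pieces of a core are its two halves.

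We make this hierarchy binary. To split a union of two or more pieces, separate the leftmost largest piece if it holds at least a third of the sites. Otherwise, collect pieces from the left until a third is first reached. Repeat on each part that has two or more pieces. Every such auxiliary part has at most $2/3$ the size of its parent.

Along a descending chain in the resulting tree, the auxiliary sets shrink geometrically and have size at least $d$. At most three principal sets in the chain come from nodes of level $j$, and each has size at least $N_j/8$. Hence
$$\sum_{I\text{ in the chain}}(x|I|)^{-1/2}\le\Big(\frac1{1-\sqrt{2/3}}+\frac{3\sqrt8}{1-2^{-1/2}}\Big)K^{-1/2}\le\frac{35}{\sqrt K}\le\frac1{8B}.\tag{8}$$

### B.4 Allocating Failures

Let $\mathcal P_j$ be the partition of $\mathbb Z$ into the nodes that are maximal among intact nodes of level at most $j$. Fix $J$. We define a stationary process $T^J$ by assigning failure counts $S_I$ from $\mathcal P_J$ downwards, with fresh randomness for each draw.

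1. For $I\in\mathcal P_J$, draw $S_I$ from the lemma's law for Binomial$(|I|,x)$, with $w=0$.
2. Suppose $I$ splits into $I'$ and $I''$. If $S_I=0$, give both count 0. Otherwise let $H$ be the hypergeometric count in $I'$ when $S_I$ failures are placed uniformly in $I$.
   - If $I$ is the core of an eligible level-$j$ node, apply the lemma with $w=w_j$. If the node fires, give count 0 to its hole and $S_I$ to the other half. If it does not, draw $S_{I'}$ from $\nu$.
   - Otherwise, draw $S_{I'}$ from the lemma's law with $w=0$.

   In every case $S_{I'}+S_{I''}=S_I$.
3. Place each cell's failures uniformly within that cell.

We check by induction down the tree that the lemma applies. Write $\rho_I=S_I/|I|$. The claim is that $\rho_I\in[3x/4,5x/2]$ unless $I$ lies in a hole of a node of level at most $J$. Moreover, $\rho_I\le5x/4$ if no split above $I$ created a hole.

In step 1 the variance lies between $3K/4$ and $x|I|$. So the lemma applies, and $|\rho_I-x|\le Bx(x|I|)^{-1/2}$.

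In step 2 the variance is $\sigma^2=\rho_I(1-\rho_I)|I'||I''|/(|I|-1)$. The claim for $I$ gives
$$\sigma_0^2\le K/16\le\sigma^2\le4x\min\{|I'|,|I''|\}.$$
Thus a draw from $\nu$ gives $|\rho_{I'}-\rho_I|\le2Bx(x|I'|)^{-1/2}$, and likewise for $I''$. By (8), these changes and the one in step 1 total at most $x/4$ along any chain. Creating a hole doubles the density in the other half. This happens at most once on a chain, because fired nodes are disjoint. So the claim passes to the children.

It remains to check the split at the core $I$ of an eligible node. No hole was created above it, so $\rho_I\le5x/4<1/2$, and all its failures fit in either half. Also $\mu=S_I/2\le xN_j/2$ and $\sigma^2\ge\mu/4$. By (5),
$$w_j\le16W_j\le\gamma(2xN_j)^{-m}\le\gamma(\sigma/\mu)^{2m},$$
as the lemma requires. This completes the induction. In particular,
$$\text{a cell is failure-free in }T^J\text{ exactly when it lies in a hole of a node of level}\le J.\tag{9}$$

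### B.5 Independence

Condition on all nodes and labels. Condition also on the uniform variables and coins of all nodes except the intact labelled nodes of level at most $J$.

Perform the splits in stages $j=J,\dots,1$, where stage $j$ refines $\mathcal P_j$ to $\mathcal P_{j-1}$. Reveal the uniform variable and coin of each remaining node when its core is split. At that moment its eligibility is already known, since this depends only on its ancestors. So, given the past, every split has the same first $k$ moments as the hypergeometric split.

For a finite set $A$, consider the product over the current partition
$$M(A)=\prod_I\frac{(S_I)_{|A\cap I|}}{(|I|)_{|A\cap I|}},$$
where $(s)_a$ is the falling factorial. This is the probability that $T_A=1$ if the failures are placed uniformly within the current sets. A hypergeometric split of $I$ therefore preserves its conditional mean.

After the split, $M(A)$ is a polynomial of degree at most $|A\cap I|$ in $S_{I'}$. So our split also preserves the conditional mean whenever $|A\cap I|\le k$. If $|A|\le k$, the mean after step 1 is $x^{|A|}$. Hence $T^J$ is $k$-wise independent with *pfd* $x$, even conditionally on the nodes and labels.

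To obtain ergodicity we need one more estimate. Fix a nonempty $A$ with $|A|\le k$, and let $M_j(A)$ be the product over $\mathcal P_j$, for $j\le J$. Let $V\in\mathcal P_j$ contain $\min A$. By (6), almost surely $V\supseteq A$ for all large $j$, and $|V|\to\infty$. Given the nodes and labels, $S_V/|V|$ has mean $x$ and variance at most $1/|V|$. Therefore
$$e_j:=\sup_{J\ge j}\mathbb E\big|M_j(A)-x^{|A|}\big|\longrightarrow0.$$

Suppose $A$ and $A+t$ are more than $N_j$ apart. Then no set of $\mathcal P_j$ meets both, so each later split involves at most $k$ points of their union. Thus $\mathbb E[T^J_AT^J_{A+t}]=\mathbb E[M_j(A)M_j(A+t)]$. Both factors lie in $[0,1]$, so
$$\big|\mathbb E[T^J_AT^J_{A+t}]-x^{2|A|}\big|\le2e_j\qquad(J\ge j).\tag{10}$$

### B.6 The Limit and Its Likelihood

Let $Y_i$ record whether site $i$ starts a cell and whether it lies in a hole. The process $Y$ is a finite-valued factor of the environment, and so is ergodic. By compactness, $(Y,T^J)$ converges in law along a subsequence to a stationary pair $(Y,T)$.

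Consider the property that the cell containing 0 is failure-free exactly when it lies in a hole. It depends on finitely many coordinates of the pair. By (9), it fails for $T^J$ with probability at most $\sum_{j>J}16W_j\to0$. So in the limit it holds almost surely, for every cell.

The identities $\mathbb ET_A=x^{|A|}$ and the bound (10) also pass to the limit. So $\operatorname{Cov}(T_A,T_{A+t})\to0$, and the shift averages of $T_A$ converge in $L^2$ to $x^{|A|}$. There are only countably many sets $A$. Hence almost every ergodic component of $(Y,T)$ has $T$-marginal in $\mathcal S_k(x)$. Almost every component also has the cell property and, since $Y$ is ergodic, the original law of $Y$. Choose one such component. Its $T$-marginal is ergodic.

A hole with label $\ell$ has length between $\ell$ and $\ell+d-1$. Its two neighbouring cells belong to the same fired node and lie outside all holes, so each contains a failure.

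Let $n>3d$. A window of length $n$ is failure-free if it lies in a hole. Conversely, a failure-free window contains a whole cell, and so lies within a hole extended by $d-1$ sites at each end. Holes are disjoint, so (7) and (4) give
$$q_n=\sum_{\ell>2d}\theta_\ell(\ell-n+1)_+\le L_n\le\sum_{\ell>2d}\theta_\ell(\ell+3d-n+1)_+\le q_{n-3d}.$$
Since $3d\le D$ and $q$ is nonincreasing, Theorem 1 follows. ∎

### B.7 Proof of Corollary 1

Apply Theorem 1 with *pfd* $1/4$ and $q_n=\varepsilon(n/4)^{-m}$ to obtain a process $T'$. Its likelihood is nonincreasing, so it is at least $c(1+n)^{-m}$ for all $n\ge0$, with $c=c(k)>0$.

We now insert zeros as in [12]. Let $\xi_i$ be i.i.d. Bernoulli$(p)$ with $p=4x$, independent of $T'$. Define $s(0)=0$, $s(i+1)=s(i)+\xi_i$, and $T_i=\xi_iT'_{s(i)}$. This process is stationary because $\xi$ and $T'$ are. Distinct sites with $\xi_i=1$ read distinct terms of $T'$, so $\mathbb ET_A=(p/4)^{|A|}=x^{|A|}$ for $|A|\le k$. By Jensen's inequality,
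$$L_n\ge c\,\mathbb E\,(1+\mathrm{Bin}(n,p))^{-m}\ge c\,4^{-m}(1+nx)^{-m}.$$

For mixing, take events in two windows separated by $t$ sites, and condition on $\xi$ inside the windows. Their joint probability has the form $\langle f,(1-p+p\,\mathcal U)^tg\rangle$. Here $\mathcal U$ is the unitary shift operator of $T'$, and $f,g$ do not depend on $t$. We have $|1-p+pz|<1$ for every $z\ne1$ on the unit circle. By the spectral theorem and ergodicity, the expression tends to $\mathbb Ef\,\mathbb Eg$. Averaging over the finitely many conditionings proves mixing. ∎

## Appendix C: Proofs of the Conservative Bounds

We specify priors by choosing one law for each value of $X$. In every case the permitted pairs (value, law) form a Borel set. The Jankov–von Neumann theorem [15, Theorem 18.1] gives a universally measurable selection from such a set, so the priors are well defined.

### C.1 Theorem 2

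(i) The i.i.d. laws contribute at most $\int_b^1(1-x)^n\,dF$ to the numerator in (1). The others contribute at most $\phi/G_n(b)$, by Proposition 1 and because $G_n$ is increasing. Proposition 1 also bounds the denominator.

(ii) By PK1, choose $a\in(0,b]$ and $b'\in(b,1/4)$ with $F(a)\le\phi/2$ and $0<F(b')-F(b)\le\phi/2$. Assign:

- for $x\in(0,a]$, a law from Theorem 1 with $q=0$;
- for $x\in(b,b']$, a law from Theorem 1 with $q_n=\varepsilon(nx)^{-m}$;
- elsewhere, the i.i.d. law.

For $n>\lceil\kappa/b\rceil$, the numerator is at least $\varepsilon(F(b')-F(b))(nb')^{-m}$. For $2\kappa/n\le x\le a$ we have $n>\lceil\kappa/x\rceil$, so $L_n=0$. The denominator is therefore at most $F(2\kappa/n)+(1-a)^n$.

(iii) Put $g(t)=F(t)/t^m$. For large $n$, the numerator of (2) is $O(n^{-m})$ and its denominator is at least $\frac12F(1/(2n))$. Together with (3), this gives positive constants $C_1,C_2$ such that
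$$C_1\,g\big(1/(2n)\big)\le1/Q_n\le C_2\,g(2\kappa/n)+o(1).$$
Since $F$ is monotone, $g$ tends to $0$ or $\infty$ along either sequence exactly when it does so as $t\downarrow0$. ∎

### C.2 Corollary 2

The upper bound follows from (2). For the lower bound, use Corollary 1 on $(b,b']$ and i.i.d. laws elsewhere. The numerator in (1) is then at least a constant times $n^{-m}$. The denominator is at most
$$\int_0^1(1-x)^n\,dF(x)=n\int_0^1F(t)(1-t)^{n-1}\,dt=O(n^{-\alpha}).\tag{11}$$
∎

### C.3 Theorem 3

For any prior, the posterior risk is $\mathbb E[L_n-L_{n+r}]/\mathbb E[L_n]$. Below, $C$ denotes constants independent of $n$ and $r$.

*Upper bound.* By Proposition 1,
$$L_n-L_{n+r}\le r(L_n-L_{n+1})\le\frac{2r}nL_{\lceil n/2\rceil}\le\frac{Cr}n(1+nx)^{-m}.$$
Integration by parts gives
$$\int_0^1(1+nx)^{-m}\,dF\asymp n^{-m}+n^{-\alpha}\int_0^n\frac{u^\alpha\,du}{(1+u)^{m+1}}\asymp n^{-\alpha}h(n).$$
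Also $\mathbb EL_n\ge\frac12F(1/(2n))\asymp n^{-\alpha}$. As the risk is at most 1, the upper bound follows.

*Lower bound for $\alpha<m$.* Use i.i.d. laws only. For a small fixed $\eta>0$, the interval $[\eta/n,1/n]$ has prior mass of order $n^{-\alpha}$. On it, for $n\ge2$,
$$(1-x)^n\big(1-(1-x)^r\big)\ge\frac14\cdot\frac{rx}2\ge\frac{\eta r}{8n}.$$
Dividing by (11) gives the bound.

*Lower bound for $\alpha\ge m$.* Fix $0<a\le1/4$ with $F(a)\le\phi$. Let $E\subseteq[n^{-1/2},a]$ be an interval, chosen below. For large $n$, every $x\in E$ has $D=\lceil\kappa/x\rceil<n$. For such $x$, put
$$s=r+D,\qquad\tau(x)=\frac{\varepsilon(3nx)^{-m}}{3n},\qquad q_i=\tau(x)(n+s-i)_+ .$$
This sequence is admissible in Theorem 1, because $n+s\le3n$. The resulting law has $\tau s\le L_n\le2\tau s$ and $L_{n+2s}=0$. By convexity,
$$L_n-L_{n+r}\ge\frac r{2s}L_n\ge\frac{\tau r}2.$$
Use these laws on $E$ and i.i.d. laws elsewhere. By (11),
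$$R_{n,r}\ge\frac{\frac r2\int_E\tau\,dF}{Cn^{-\alpha}+2\int_E(r+D)\tau\,dF}.\tag{12}$$

If $\alpha>m$, take a fixed $E=[a',a]$ of positive mass, with $a'>0$. Then $r+D\le Cr$ and $\int_E\tau\,dF\asymp n^{-m-1}$. So (12) has order $\min\{1,rn^{\alpha-m-1}\}$.

If $\alpha=m$, take $E=[n^{-1/2},a]$. Integration by parts gives $\int_Ex^{-m}\,dF\asymp\log n$, so $\int_E\tau\,dF\asymp n^{-m-1}\log n$. Since $D=O(\sqrt n)$, we have $\int_ED\tau\,dF=o(n^{-m})$. So (12) has order $\min\{1,(r/n)\log n\}$. ∎

## Appendix D: The Figures in Section 6.2

Here $F(x)=1-(1-x)^{10^4}$, $b=10^{-4}$ and $\phi=0.1$. Write $t=nb$.

*Independent tests.* Confidence is $1-(1-b)^{n+10^4}$, which reaches 0.99 at about $n=3.6\times10^4$.

*The case $k=4$.* Let $t\ge50$. Since $G_n(b)\ge t^2/2$, the numerator of (2) is at most $e^{-t}+0.2/t^2$. The prior density is at least $0.98/b$ on $[0,1/n]$, so the denominator is at least $0.49/t$. Thus $Q_n\le0.41/t\le0.0082$, and $c_n>0.99$.

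*The case $k=2$.* Let $x\le1/4$ and $\mu=2nx\ge1$, and put $\sigma^2=\mu(1-x)$. For $0\le w\le1-x$, let $S=0$ with probability $w$. Otherwise let $S$ be $\mu/(1-w)$, randomly rounded to an adjacent integer without bias.

Then $\mathbb ES=\mu$. The variance is continuous in $w$, and exceeds $\mu^2w/(1-w)$ by between 0 and $1/4$. At $w=1-x$ it is at least $\sigma^2$. At $w_0=(1-x)/(\mu+2)$ it is at most
$$\frac{(1-x)\mu^2}{\mu+1}+\frac14=\sigma^2-\frac{(1-x)\mu}{\mu+1}+\frac14<\sigma^2.$$
So for some $w\ge w_0$, the count $S$ has the mean and variance of Binomial$(2n,x)$.

Place $S$ failures uniformly in a block of $2n$ demands, and concatenate independent blocks with a uniform offset. This gives a law in $\mathcal S_2(x)$. A window of length $n$ lies in one block with probability at least $1/2$, so
$$L_n\ge\frac{w_0}2=\frac{1-x}{4(1+nx)}.$$

For $n\ge5000$, use this law on $(b,1.3b]$, whose prior mass lies between 0.095 and 0.1. Use i.i.d. laws elsewhere. The numerator in (1) exceeds $0.018/(1+t)$, and the denominator is at most $\int_0^1(1-x)^n\,dF=1/(1+t)$. So $c_n<1/1.018<0.983$. For $n<5000$, the i.i.d. prior already gives $c_n<0.78$. ∎
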